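\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}

\begin{document}

\title{Polynomial-Time Traffic Models of Perturbed Linear Periodic Event-Triggered Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A traffic model of a periodic event-triggered control (PETC) loop is a finite transition system whose outputs enclose the inter-event times of the loop. We consider linear plants with dynamic output feedback, perturbations bounded by $\W$, a relative triggering threshold below one, and an event forced after $N$ samples. We construct a model with $N(N+1)/2$ states. At every state of the loop, its output contains all inter-event times possible under the bound $\W$. Up to a numerical tolerance in the event condition, it also lies between the extreme times possible under the bound $(1+\delta)\sqrt{\pi/2}\,\W$. The construction takes time polynomial in the length of the data, $N$, $1/\delta$, and the norm of the plant matrix times the sampling period. Unless $\mathrm{P}=\mathrm{NP}$, the constant $\sqrt{\pi/2}$ cannot be lowered in general. For a fixed number of outputs it can be replaced by $1+\delta$. The number of states is optimal in the worst case. Transitions are over-approximated, and we show that deciding them exactly is NP-hard.
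\end{abstract}

\section{Introduction}

Control loops that are closed over a wireless network compete for one channel, and their nodes often run on batteries. Event-triggered control (ETC) \cite{tabuada2007} saves both resources by transmitting only when the data sent last have become too inaccurate. In periodic event-triggered control (PETC) \cite{heemels2013}, this test is made only at multiples of a sampling period. A scheduler can turn the savings into sleeping time and free slots if it knows when the next transmission may come. Traffic models supply this knowledge, and they are more useful when the time windows they predict are narrow.

Kolarijani and Mazo \cite{kolarijani2018} built such models for linear ETC by cutting the state space into cones. Perturbations that vanish with the state were added in \cite{kolarijani2016}. Fu and Mazo \cite{fu2019} treated PETC with dynamic output feedback and bounded perturbations. They intersect cones with spherical shells, bound the inter-event times in each region with linear matrix inequalities (LMIs), and prove that the resulting system $\epsilon$-approximately simulates the traffic. The precision $\epsilon$ is read off after the construction and is not compared with the best possible one. The number of regions grows exponentially with the dimension.

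For unperturbed state feedback, Gleizer and Mazo \cite{gleizer2020scalable} grouped the states by their inter-event time. This gives an exact simulation whose size does not depend on the dimension, with transitions over-approximated by semidefinite programs (SDPs). Longer sequences of inter-event times are used in \cite{gleizer2023}. Chen, Wang, and Hu \cite{chen2026} decide the transitions exactly for unperturbed symmetric consensus dynamics. For perturbed loops, Delimpaltadakis and Mazo \cite{delimpaltadakis2023} obtain models of nonlinear ETC by reachability analysis, and \cite{gleizer2020self} bounds the next PETC event from below with ellipsoids. To our knowledge, none of the results for perturbed loops limits how conservative the computed times can be.

In this work we strengthen the main theorem of \cite{fu2019} by such a limit, for triggering thresholds $\sigma<1$. We say that a model has \emph{loss} $\gamma$ if, at every state, its window is contained in the exact window for a perturbation bound $\gamma$ times larger, up to a numerical tolerance. The LMIs of \cite{fu2019} have unbounded loss already for planar plants. We construct, in polynomial time, a model with loss arbitrarily close to $\sqrt{\pi/2}\approx1.253$, whose number of states does not depend on the dimension. When the number of outputs is fixed, the loss can be brought arbitrarily close to one. We then prove that no polynomial-time method has a smaller constant in general unless $\mathrm{P}=\mathrm{NP}$, and that for a uniform time-out the number of states cannot be reduced. The loss concerns the next inter-event time only. Our model may contain spurious transitions, and we prove that recognizing the true ones is NP-hard.

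Several ingredients are borrowed. Partitioning by time and relaxing the transitions to SDPs are ideas of \cite{gleizer2020scalable}. Measuring conservativeness by inflating the perturbation is standard in robust optimization \cite{bental2009}, and is used for grid-based abstractions in \cite{liu2018}. The constant $\sqrt{\pi/2}$ comes from the little Grothendieck inequality, made algorithmic by Nesterov \cite{nesterov1998} and applied to the containment of a zonotope in an ellipsoid in \cite{kulmburg2024}. There the factor rescales the ellipsoid, which here would change the event condition even for a negligible perturbation. The bounds for robust conic quadratic constraints in \cite[Ch.~7]{bental2009} rescale only the perturbation, but by $\pi/2$. We use a non-centred version of the Gaussian argument to obtain $\sqrt{\pi/2}$ on the perturbation alone. Our lower bound on the loss is a reduction from the theorem of Bri\"et, Regev, and Saket \cite{briet2017}.

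Section \ref{sec:notation} fixes notation and states the results we use. Section \ref{sec:problem} describes the loop and the problem. Section \ref{sec:construction} contains the construction and the main theorems. Section \ref{sec:example} compares the model with that of \cite{fu2019} on an example, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{Notation and preliminaries}
\label{sec:notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $e_i$ for the unit coordinate vectors, and $\Ex$ for expectation. For positive integers $a\leq b$, $[a,b]$ is the set $\{a,\ldots,b\}$ and $\len[a,b]:=b-a$. We identify $k$ with $[k,k]$ and equip these intervals with the Hausdorff distance $d_H$. For $k\in[a,b]$,
\begin{equation}\label{eq:hausdorff}
d_H(k,[a,b])=\max\{k-a,\,b-k\}.
\end{equation}

\begin{definition}[System \cite{tabuada2009}]
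An autonomous metric system $(X,X_0,\rightarrow,Y,H)$ has a state set $X$, initial states $X_0\subseteq X$, transitions $\rightarrow\,\subseteq X\times X$, a metric space $(Y,d)$, and an output map $H:X\to Y$.
\end{definition}

\begin{definition}[Approximate simulation \cite{tabuada2009}]\label{def:sim}
Let $\mathcal S_a$ and $\mathcal S_b$ share their output space. We write $\mathcal S_a\preceq^\epsilon\mathcal S_b$ if there is a relation between $X_a$ and $X_b$ such that:
\begin{itemize}
\item every initial state of $\mathcal S_a$ is related to an initial state of $\mathcal S_b$;
\item related states have outputs at distance at most $\epsilon$;
\item if $x_a$ is related to $x_b$ and $x_a\rightarrow x_a'$, then $x_a'$ is related to some $x_b'$ with $x_b\rightarrow x_b'$.
\end{itemize}
\end{definition}

We use two results from complexity theory. For a matrix $T$ with $r$ columns, let $\|T\|_{\infty\to2}$ be the maximum of $|T\zeta|$ over all $\zeta\in\R^r$ with $\max_i|\zeta_i|\leq1$. It equals the norm of $T^\T$ from $\ell_2$ to $\ell_1$, which is the form used in \cite{briet2017}.

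\begin{lemma}[{\cite[Theorem 1.3]{briet2017}}]\label{lem:brs}
For every constant $\gamma<\sqrt{\pi/2}$, it is NP-hard to approximate $\|T\|_{\infty\to2}$ within the factor $\gamma$ for integer matrices $T$.
\end{lemma}

\begin{lemma}[{Ellipsoid method, see \cite[Theorem 4.3.13]{gls1988}}]\label{lem:gls}
Let $K\subset\R^n$ be a convex body with a polynomial-time membership test and with given inner and outer balls. Let $f:\R^n\to\R$ be convex, computable to any number of digits in polynomial time, and $L$-Lipschitz within distance one of $K$. Then $\min_Kf$ can be computed up to an error $\eta$ in time polynomial in $n$, the encoding length of the balls, $\log L$, and $\log(1/\eta)$.
\end{lemma}

\section{Problem definition}
\label{sec:problem}

We study the loop of \cite{heemels2013,fu2019}. The plant and the controller are
\begin{equation}\label{eq:loop}
\begin{aligned}
\dot\xi_p&=A_p\xi_p+B_p\hat v+Ew,& y&=C_p\xi_p,\\
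\xi_c^+&=A_c\xi_c+B_c\hat y,& v&=C_c\xi_c+D_c\hat y,
\end{aligned}
\end{equation}
with $\xi_p\in\R^{n_p}$, $\xi_c\in\R^{n_c}$, $y\in\R^{n_y}$, and $w\in\R^{n_w}$. The controller is updated with period $h$. The inputs $\hat y$ and $\hat v$ are refreshed at events and held in between.

Let an event occur at time $0$ in the state $x=(\xi_p,\xi_c)\in\R^{n_x}$. The held values are $y_0=C_p\xi_p$ and $v_0=C_c\xi_c+D_cy_0$. If they are kept for $k$ samples, the state becomes $M(k)x+\Theta(k,w)$, where
\begin{align*}
M(k)x&=\begin{bmatrix}e^{A_pkh}\xi_p+\int_0^{kh}e^{A_pt}dt\,B_pv_0\\ A_c^k\xi_c+\sum_{i=0}^{k-1}A_c^iB_cy_0\end{bmatrix},\\
\Theta(k,w)&=\begin{bmatrix}\int_0^{kh}e^{A_p(kh-t)}Ew(t)\,dt\\0\end{bmatrix}.
\end{align*}
Let $y_k$ and $v_k$ be the outputs in this state, with $\hat y=y_0$. The quadratic event condition of \cite{fu2019} is
\begin{equation}\label{eq:trigger}
|y_k-y_0|^2+|v_k-v_0|^2>\sigma\left(|y_k|^2+|v_k|^2\right).
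\end{equation}
As in \cite{fu2019}, an event is also forced after a time-out that may depend on the region of $x$.

\begin{assumption}\label{ass:main}
The following hold.
\begin{enumerate}
\item $0<\sigma<1$, and $|w(t)|\leq\W$ for a known $\W>0$.
\item $\R^{n_x}$ is partitioned into regions $\mathcal R_1,\ldots,\mathcal R_q$. Each comes with a finite, possibly empty, list of non-strict quadratic inequalities that hold on it. From $x\in\mathcal R_s$, an event is forced after $N(x):=N_s$ samples. We put $N:=\max_sN_s$.
\item The matrices in (\ref{eq:loop}), $h$, $\sigma$, $\W$, and the coefficients of the inequalities are rational.
\end{enumerate}
\end{assumption}

The basic case is $q=1$, a uniform time-out. The cone-and-shell regions of \cite{fu2019} are also allowed. The restriction $\sigma<1$ is not made in \cite{fu2019}. It is mild: for $\sigma\geq1$, (\ref{eq:trigger}) never holds when the held values are zero, so the event condition alone cannot stabilize an unstable plant. We need no stability or controllability assumption.

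Dividing (\ref{eq:trigger}) by $1-\sigma$ and completing the square turns it into $g_k(x,w)>0$, where
\begin{equation}\label{eq:g}
g_k(x,w):=|c_k(x)+z_k(w)|^2-\rho_k(x)
\end{equation}
and
\begin{align*}
c_k(x)&:=\begin{bmatrix}C_p&0\end{bmatrix}M(k)x-\frac{y_0}{1-\sigma},\\
z_k(w)&:=\begin{bmatrix}C_p&0\end{bmatrix}\Theta(k,w),\\
\rho_k(x)&:=\frac{\sigma|y_0|^2}{(1-\sigma)^2}+\frac{\sigma|v_k|^2-|v_k-v_0|^2}{1-\sigma}.
\end{align*}
The term $\rho_k$ does not depend on $w$, because the controller sees only $y_0$ between events. Hence $g_k$ is convex in $w$.

Let $\D(\lambda)$ be the set of measurable signals on $0\leq t\leq Nh$ with $|w(t)|\leq\lambda$. Extended by zero, they lie in $\mathcal L_2\cap\mathcal L_\infty$, as required in \cite{fu2019}. For $\theta\in\R$ put
\begin{equation*}
\kappa_\theta(x,w):=\min\{k\geq1\mid g_k(x,w)>\theta\text{ or }k=N(x)\}.
\end{equation*}
The inter-event time, in samples, is $\kappa:=\kappa_0$.

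The traffic is described by the following system $\mathcal S$. Its states are the pairs $(x,w)\in\R^{n_x}\times\D(\W)$, and all are initial. The output is $\kappa(x,w)$, and
\begin{equation*}
(x,w)\rightarrow(x',w')\iff x'=M(k)x+\Theta(k,w),\ k=\kappa(x,w).
\end{equation*}
This is the system of \cite{fu2019}, with the dependence on the perturbation made explicit.

For $\lambda>0$ and a tolerance $\eta\geq0$, define
\begin{equation*}
\I(x,\lambda,\eta):=\Big[\min_{w\in\D(\lambda)}\kappa_{-\eta}(x,w),\ \max_{w\in\D(\lambda)}\kappa_{\eta}(x,w)\Big].
\end{equation*}
Then $\I(x,\lambda):=\I(x,\lambda,0)$ is the exact window of the next event under the bound $\lambda$. The tolerance accounts for evaluating matrix exponentials and convex programs with finitely many digits.

\begin{definition}[Labelling and loss]
A \emph{labelling} is an interval-valued map $\J$ with $\I(x,\W)\subseteq\J(x)$ for all $x\in\R^{n_x}$. It has \emph{loss} $\gamma$ at tolerance $\eta$ if, for all $x$,
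\begin{equation}\label{eq:loss}
\I(x,\W)\subseteq\J(x)\subseteq\I(x,\gamma\W,\eta).
\end{equation}
Its \emph{local precision} is $\epsilon(x):=\max_{w\in\D(\W)}d_H(\kappa(x,w),\J(x))$.
\end{definition}

Every power quotient system in the sense of \cite{kolarijani2018,fu2019} gives a labelling, which maps $x$ to the output of its class. By (\ref{eq:hausdorff}), every labelling satisfies
\begin{equation}\label{eq:precision}
\len\I(x,\W)\leq\epsilon(x)\leq\len\J(x).
\end{equation}

\begin{remark}
The precision in the main theorem of \cite{fu2019} is $\epsilon=\max_x\epsilon(x)$. This number alone says little about a perturbed loop. If $C_pe^{A_pt}E$ is not identically zero, then $\I(0,\W)=[1,N(0)]$. For $q=1$ every labelling then has $\epsilon=N-1$, including the constant labelling $[1,N]$. We therefore bound $\epsilon(x)$ at every $x$.
\end{remark}

The \emph{size} of a loop is the bit length of its data plus $N+h\|A_p\|_F$. Given rational $\delta,\eta$ with $0<\delta,\eta\leq1$, \emph{polynomial} means polynomial in the size, $1/\delta$, and $\log(1/\eta)$. When a state $x$ is an input, its region and its binary digits are supplied, and the time may also depend polynomially on $\log(2+|x|)$.

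\begin{problem}
Construct in polynomial time a finite system that approximately simulates $\mathcal S$ and whose labelling has the smallest possible loss.
\end{problem}

\section{Construction of the quotient system}
\label{sec:construction}

\subsection{State set}

Let $\J$ be the labelling defined in the next subsection. We call two states equivalent if they have the same region and the same label. The classes of this relation $P$ are the non-empty sets among
\begin{equation}\label{eq:cells}
\mathcal R_{s,a,b}:=\{x\in\mathcal R_s\mid\J(x)=[a,b]\}.
\end{equation}
The states of our model $\mathcal S_{/P}$ are the triples $(s,a,b)$ with $1\leq a\leq b\leq N_s$. All are initial, and the output of $(s,a,b)$ is $[a,b]$. The cells (\ref{eq:cells}) are never stored. A state is located by evaluating $\J$.

\subsection{Output map}

We first reduce the perturbation to finitely many variables. Divide each sampling interval into $m$ equal pieces. Let $\Omega(\lambda)\subset\D(\lambda)$ consist of the signals that are constant on each piece. We identify such a signal $\omega$ with its values $\omega_1,\ldots,\omega_{Nm}$.

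\begin{lemma}\label{lem:steps}
One can compute a polynomially bounded $m$ with the following property. For every $w\in\D(\lambda)$ there is $\omega\in\Omega((1+\delta)\lambda)$ such that $\Theta(k,\omega)=\Theta(k,w)$ for all $k\leq N$.
\end{lemma}

The two signals give the same sampled trajectory, and hence the same events. Fix this $m$ and put $\W':=(1+\delta)\W$. The values of $z_k$ on $\Omega(\W')$ form the set
\begin{equation}\label{eq:Z}
\mathcal Z=\Big\{\sum_{i=1}^{\ell}G_iu_i\ \Big|\ |u_i|\leq1\Big\},
\end{equation}
where $\ell=km$ and
\begin{equation*}
G_i=\W'C_p\int_{(i-1)h/m}^{ih/m}e^{A_p(kh-t)}E\,dt.
\end{equation*}

Finding the earliest event requires maximizing the convex function $|c_k(x)+z|^2$ over $\mathcal Z$. The next lemma charges the whole error of the semidefinite relaxation to $\mathcal Z$ and none of it to $c_k(x)$.

\begin{lemma}\label{lem:sdp}
Let $c\in\R^{n_y}$, let $G_1,\ldots,G_\ell$ be any matrices with $n_y$ rows, and let $\mathcal Z$ be given by (\ref{eq:Z}). Put $G:=[\,c\ \,G_1\ \cdots\ G_\ell\,]$ and
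\begin{align*}
\mu(\lambda)&:=\max_{z\in\mathcal Z}|c+\lambda z|^2,\\
U&:=\max\{\tr(GZG^\T)\mid Z\succeq0,\ \tr Z_{ii}\leq1,\ 0\leq i\leq\ell\},
\end{align*}
where the diagonal blocks $Z_{ii}$ match the blocks of $G$. Then
\begin{equation*}
\mu(1)\leq U\leq\mu\big(\sqrt{\pi/2}\big).
\end{equation*}
\end{lemma}

Finding the latest event requires one perturbation that keeps $g_1,\ldots,g_k$ non-positive together. This is a convex problem, with value
\begin{equation*}
\beta_k^*(x):=\min_{\omega\in\Omega(\W')}\ \max_{1\leq j\leq k}g_j(x,\omega).
\end{equation*}

\begin{lemma}\label{lem:compute}
Let $\lambda_0=\sqrt{\pi/2}$. A deterministic polynomial-time algorithm computes, for $x\in\R^{n_x}$ and $k\leq N$, numbers $\alpha_k(x)$ and $\beta_k(x)$ such that
\begin{gather}
\max_{\omega\in\Omega(\W')}g_k(x,\omega)\leq\alpha_k(x)\leq\max_{\omega\in\Omega(\lambda_0\W')}g_k(x,\omega)+\eta,\label{eq:alpha}\\
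\beta_k^*(x)-\eta\leq\beta_k(x)\leq\beta_k^*(x).\label{eq:beta}
\end{gather}
For each fixed $n_y$, the same holds with $\lambda_0=1+\delta$.
\end{lemma}

Put $\gamma:=(1+\delta)\lambda_0$ and $\J(x):=[\underline k(x),\overline k(x)]$, where
\begin{equation}\label{eq:label}
\begin{aligned}
\underline k(x)&:=\min\{k\geq1\mid\alpha_k(x)>0\text{ or }k=N(x)\},\\
\overline k(x)&:=\min\{k\geq1\mid\beta_k(x)>0\text{ or }k=N(x)\}.
\end{aligned}
\end{equation}

\begin{theorem}[Lower and upper bounds]\label{thm:label}
The map $\J$ is a labelling with loss $\gamma$ at tolerance $\eta$. Moreover, for every $x\in\mathcal R_{s,a,b}$ there are $\omega^-$ and $\omega^+$ such that
\begin{equation}\label{eq:witness}
\begin{aligned}
&\omega^-\in\Omega(\gamma\W),\quad\omega^+\in\Omega(\W'),\\
&g_a(x,\omega^-)\geq-\eta\quad\text{if }a<N_s,\\
&g_j(x,\omega^+)\leq\eta\quad\text{for }1\leq j<b,\\
&g_j(x,\pm\W e_i)\leq0\quad\text{for }1\leq j<a,\ 1\leq i\leq n_w,
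\end{aligned}
\end{equation}
where $\pm\W e_i$ denote constant signals.
\end{theorem}

\subsection{Transition relation}

Consider two triples $(s,a,b)$ and $(s',a',b')$, and a time $k\in[a,b]$. We collect the following conditions, in which $x'$ stands for $M(k)x+\Theta(k,\omega)$:
\begin{enumerate}
\item $x$ satisfies the inequalities of $\mathcal R_s$, and $(x,\omega^-,\omega^+)$ satisfies (\ref{eq:witness}) for $(s,a,b)$;
\item $\omega\in\Omega(\W')$, $g_j(x,\omega)\leq0$ for $j<k$, and $g_k(x,\omega)\geq0$ if $k<N_s$;
\item $x'$ satisfies the inequalities of $\mathcal R_{s'}$, and $(x',\tilde\omega^-,\tilde\omega^+)$ satisfies (\ref{eq:witness}) for $(s',a',b')$.
\end{enumerate}
With $\zeta:=(1,x,\omega,\omega^-,\omega^+,\tilde\omega^-,\tilde\omega^+)$, these are polynomially many inequalities of the form $\zeta^\T F_l\zeta\leq0$. Let
\begin{equation}\label{eq:transition}
\vartheta^*:=\min_{Z\succeq0,\ \tr Z=1}\ \max_l\ \tr(F_lZ),
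\end{equation}
and compute $\vartheta$ with $\vartheta^*-\eta\leq\vartheta\leq\vartheta^*$. We include the transition $(s,a,b)\rightarrow(s',a',b')$ if $\vartheta\leq0$ for some $k\in[a,b]$.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:main} hold, let $0<\delta,\eta\leq1$ be rational, and put $\gamma=(1+\delta)\sqrt{\pi/2}$.
\begin{enumerate}
\item $\mathcal S_{/P}$ has at most $qN(N+1)/2$ states. It is constructed in polynomial time, and the cell of a given state is found in polynomial time.
\item Its labelling satisfies (\ref{eq:loss}). In particular, for every $x\in\R^{n_x}$,
\begin{equation*}
\len\I(x,\W)\leq\epsilon(x)\leq\len\I(x,\gamma\W,\eta).
\end{equation*}
\item $\mathcal S\preceq^\epsilon\mathcal S_{/P}$ with $\epsilon=\max_x\epsilon(x)$.
\end{enumerate}
For each fixed number of outputs $n_y$, the same holds with $\gamma=(1+\delta)^2$.
\end{theorem}

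By (\ref{eq:precision}), no labelling that is valid for the bound $\gamma\W$ has local precision below $\len\I(x,\gamma\W)$. So, up to the tolerance, $\mathcal S_{/P}$ is at every state as precise as any quotient, finite or not, designed for that bound. If $E=0$, $q=1$, and the programs are solved exactly, the labels are single times and the cells are those of \cite{gleizer2020scalable}.

The next theorem gives the limits of any such construction. Its examples have $q=1$, $h=1$, and $\sigma=1/2$, and they are exponentially stable for $w=0$.

\begin{theorem}[Optimality]\label{thm:optimal}
\begin{enumerate}
\item Let $1\leq\gamma<\sqrt{\pi/2}$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps a loop and a state $x$ to an interval $\J(x)$ satisfying (\ref{eq:loss}). This holds already for $N=2$, $n_w=1$, and $\W=\eta=1$.
\item For every $N$ there is a loop with $n_y=1$ for which every labelling with finite loss, at any tolerance, takes all $N(N+1)/2$ intervals in $[1,N]$ as values.
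\item It is NP-hard to decide whether a loop can produce two given inter-event times in succession, even if $E=0$.
\end{enumerate}
\end{theorem}

Since $E=0$ in the last statement, inflating $\W$ does not make that problem easier.

\section{Numerical example}
\label{sec:example}

The following example can be checked by hand. Take
\begin{equation*}
A_p=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\quad B_p=C_p^\T=\begin{bmatrix}1\\0\end{bmatrix},\quad E=\begin{bmatrix}\nu\\1\end{bmatrix},
\end{equation*}
with $\nu>0$ and the controller $v=-\hat y$. Let $\sigma=0.2$, $h=0.01$, $\W=1$, and use the uniform time-out $N=60$.

For $y_0\neq0$, (\ref{eq:trigger}) holds if and only if $y_k/y_0<1/2$ or $y_k/y_0>2$. Under the bound $\lambda$, put $r:=\nu\lambda/|y_0|$. The extreme values of $y_k/y_0$ are $1-kh(1\pm r)$, and constant perturbations attain them. For $r<1/6$ this gives
\begin{equation*}
\I(x,\lambda)=\left[\Big\lfloor\frac{50}{1+r}\Big\rfloor+1,\ \Big\lfloor\frac{50}{1-r}\Big\rfloor+1\right].
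\end{equation*}
Let $\nu=10^{-3}$ and $x=(0.01,0)$. Then $\I(x,1)=\I(x,1.03)=[46,56]$ and $\I(x,1.27)=[45,58]$. For $\delta=0.01$ and small $\eta$, the general part of Theorem \ref{thm:main} guarantees a label inside $[45,58]$. Its part for fixed $n_y$ gives exactly $[46,56]$.

Now consider the regional LMI of \cite[Theorem IV.4]{fu2019} at $k=1$, in the notation of that paper, for any region that contains $x$. If it is feasible, then $\Psi\succeq0$, hence $\mu\geq1-\sigma$, and
\begin{equation*}
x^\T\Phi_1(1)x+\Phi_3(1)\W^2\leq0.
\end{equation*}
But $x^\T\Phi_1(1)x\geq-0.4y_0^2$ and $\Phi_3(1)=\mu(1+\nu^2)h^2\geq0.8h^2$. Since $y_0=h$, the LMI is infeasible. The lower bound of \cite{fu2019} at $x$ is therefore one sample, for every partition. An event at the first sample requires $r>49$, that is, $\lambda>0.49/\nu$. As the tolerance tends to zero, the loss of that model is thus at least $490$ here, and it is unbounded as $\nu\to0$.

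\section{Conclusion}
\label{sec:conclusion}

For the perturbed PETC loops of \cite{fu2019} with $\sigma<1$, we have constructed in polynomial time a traffic model whose windows are tight up to a factor $(1+\delta)\sqrt{\pi/2}$ in the perturbation bound and a numerical tolerance. The constant is optimal unless $\mathrm P=\mathrm{NP}$. For a uniform time-out, the number of states is optimal in the worst case.

The number of pieces in Lemma \ref{lem:steps} is a crude worst-case estimate, and an implementation would need a sharper one. We give no guarantee that a long path of the model is a real traffic pattern. By Theorem \ref{thm:optimal}, a polynomial-time guarantee of that kind needs further structure in the loop, or a weaker notion of tightness. Decentralized event conditions also remain to be studied.

\section*{Appendix}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:steps}}]
Put $A:=hA_p$, $n:=n_p$, and $B:=2n\max\{1,\lceil\|A\|_F\rceil\}$. Let $d$ be the least integer such that
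\begin{equation}\label{eq:degree}
d\geq6B,\qquad 2^d\geq4B(2d^2)^n.
\end{equation}
Then $d=O(B^2)$. Put $L:=5d^2$ and $m:=\lceil8L^2/\delta\rceil$.

Fix $p\in\R^n$ and let $f(t):=E^\T e^{A^\T t}p$. Write $\|\cdot\|$ for the supremum norm on $0\leq t\leq1$. We first prove
\begin{equation}\label{eq:markov}
\|f'\|\leq L\|f\|.
\end{equation}
Let $f_l:=f^{(l)}(0)$ and $\varphi:=\max_{l<n}|f_l|$. In the characteristic polynomial of $A$, the coefficient of degree $n-i$ has modulus at most $(B/2)^i$. By the Cayley--Hamilton theorem,
\begin{equation*}
|f_l|\leq\sum_{i=1}^n(B/2)^i|f_{l-i}|\qquad(l\geq n).
\end{equation*}
Induction gives $|f_l|\leq B^l\varphi$ for all $l$.

Let $\Pi$ be the Taylor polynomial of $f$ of degree $d$ at zero. Markov's inequality states that $\|Q'\|\leq2d^2\|Q\|$ for real polynomials $Q$ of degree at most $d$. It extends to vector polynomials by taking inner products with unit vectors. Iterating it gives $\varphi\leq(2d^2)^n\|\Pi\|$. For $l\geq d$ we have $B^l/l!\leq(eB/l)^l\leq2^{-l}$. Hence
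\begin{equation*}
\|f-\Pi\|\leq2^{-d}\varphi,\qquad\|f'-\Pi'\|\leq2^{1-d}B\varphi.
\end{equation*}
By (\ref{eq:degree}), both are at most $\|\Pi\|/2$. Thus $\|\Pi\|\leq2\|f\|$ and $\|f'\|\leq(2d^2+\frac12)\|\Pi\|$, which gives (\ref{eq:markov}).

By (\ref{eq:markov}), $|f|\geq\|f\|/2$ on an interval of length $1/(2L)$ next to a maximizer of $|f|$. So $\|f\|\leq4L\int_0^1|f|$. On each of the $m$ equal pieces $\Delta_i$ of the unit interval, $f$ differs from its mean by at most $L\|f\|/m$. Therefore
\begin{equation}\label{eq:support}
\sum_{i=1}^m\Big|\int_{\Delta_i}f\Big|\geq\Big(1-\frac{4L^2}{m}\Big)\int_0^1|f|\geq\frac1{1+\delta}\int_0^1|f|,
\end{equation}
where we used $(1-\delta/2)(1+\delta)\geq1$.

Consider the vectors $\int_0^he^{A_p(h-t)}Ew(t)\,dt$. For $w\in\D(\lambda)$, their inner product with $p$ is at most $h\lambda\int_0^1|f|$. For $w\in\Omega((1+\delta)\lambda)$, they fill a compact convex set whose support function at $p$ is $(1+\delta)h\lambda\sum_i|\int_{\Delta_i}f|$. Since (\ref{eq:support}) holds for every $p$, this set contains all vectors of the first kind. Replacing $w$ in this way on each sampling interval proves the lemma.
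\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:sdp}}]
We first show that every Gaussian vector $X$, with any mean and covariance, satisfies
\begin{equation}\label{eq:gauss}
\Ex|X|\geq\sqrt{2/\pi}\,\big(\Ex|X|^2\big)^{1/2}.
\end{equation}
In the scalar case the claim is clear for zero variance. Otherwise we may assume variance one and mean $t\geq0$. Then $\Ex|X|=\sqrt{2/\pi}\,\psi(t)$, where
\begin{equation*}
\psi(t)=e^{-t^2/2}+t\int_0^te^{-s^2/2}ds.
\end{equation*}
We need $\psi(t)\geq\sqrt{1+t^2}$. Equality holds at zero, and the difference of the derivatives is
\begin{equation*}
D(t)=\int_0^te^{-s^2/2}ds-\frac{t}{\sqrt{1+t^2}}.
\end{equation*}
The sign of $D'(t)=e^{-t^2/2}-(1+t^2)^{-3/2}$ is that of $3\ln(1+t^2)-t^2$. This expression is concave in $t^2$ and vanishes at zero, and it is first positive and then negative. So $D$ increases from $D(0)=0$ and then decreases to $\sqrt{\pi/2}-1>0$. Hence $D\geq0$, which settles the scalar case. For a vector, Jensen's inequality gives $\Ex|X|\geq(\sum_i(\Ex|X_i|)^2)^{1/2}$, and (\ref{eq:gauss}) follows.

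The bound $\mu(1)\leq U$ is obtained from $Z=\zeta\zeta^\T$ with $\zeta=(1,u_1,\ldots,u_\ell)$.

For the other bound, assume $U>0$ and write an optimal $Z$ as $VV^\T$. The block rows of $V$ satisfy $\|V_i\|_F\leq1$. The matrix $Y:=GV/\sqrt U$ has $\|Y\|_F=1$, and the Cauchy--Schwarz inequality in each block gives
\begin{equation}\label{eq:dual}
\sqrt U=\tr(Y^\T GV)\leq|Y^\T c|+\sum_{i=1}^\ell\|G_i^\T Y\|_F.
\end{equation}
Choose a unit vector $u$ with $Y^\T c=|Y^\T c|\,u$. With $\Gamma$ a standard Gaussian vector, put
\begin{equation*}
p:=Y\big(u+(I-uu^\T)\Gamma\big).
\end{equation*}
Then $\Ex p=Yu$ and $\Ex pp^\T=YY^\T$. It follows that $\Ex\,c^\T p=|Y^\T c|$ and $\Ex|p|\leq1$. By (\ref{eq:gauss}),
\begin{equation*}
\sqrt{\pi/2}\;\Ex|G_i^\T p|\geq\|G_i^\T Y\|_F.
\end{equation*}
For every value of $p$ and for $\lambda=\sqrt{\pi/2}$,
\begin{equation*}
c^\T p+\lambda\sum_i|G_i^\T p|=\max_{z\in\mathcal Z}p^\T(c+\lambda z)\leq|p|\sqrt{\mu(\lambda)}.
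\end{equation*}
Taking expectations and using (\ref{eq:dual}) gives $\sqrt U\leq\sqrt{\mu(\lambda)}$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Lemma \ref{lem:compute}}]
The entries of $M(k)$ and $G_i$ are at most exponential in a polynomial of the size. Taylor series give any number of their digits in polynomial time. On bounded sets, the objectives that define $U$ and $\beta_k^*$ are Lipschitz in the variables, in these entries, and in $x$, with constants whose logarithms are polynomial. So it suffices to use polynomially many digits of $x$. We obtain them by truncation, which makes the output a function of the real vector $x$.

The feasible sets are $\{Z\succeq0\mid\tr Z_{ii}\leq1\}$ and a product of balls. Both have explicit inner and outer balls and polynomial-time membership tests. By Lemma \ref{lem:gls}, we can compute $U-\rho_k(x)$, for $c=c_k(x)$, and $\beta_k^*(x)$ with error at most $\eta/2$. Add $\eta/2$ to the first number and subtract it from the second. This gives (\ref{eq:beta}) and, by Lemma \ref{lem:sdp}, also (\ref{eq:alpha}).

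Now let $n_y$ be fixed. Round $c$ and the $G_i$ to rationals and append a block $\tau I$ with a small rational $\tau>0$. With polynomially many digits, this changes $\mu(\lambda)$ by at most $\eta/4$ for all $0\leq\lambda\leq2$. We keep the notation $\mathcal Z$, $\mu$, $\ell$ for the new data. It suffices to compute $U'$ with $\mu(1)\leq U'\leq\mu(1+\delta)$. Indeed, we may then evaluate $\rho_k(x)$ up to $\eta/4$ and take $\alpha_k=U'-\rho_k+\eta/2$.

The matrix $S:=\sum_iG_iG_i^\T$ is positive definite. An $LDL^\T$ factorization yields a rational $K$ with $I\preceq K^\T SK\preceq4I$. The support function $\phi(u)=\sum_i|G_i^\T Ku|$ of $K^\T\mathcal Z$ then satisfies
\begin{equation*}
|u|\leq\phi(u)\leq2\sqrt\ell\,|u|.
\end{equation*}
Let $t:=\delta/(10\ell)$. Take a rational grid $\mathcal N$ of $O(t^{-n_y})$ points that comes within distance $t$ of every unit vector. For each $u\in\mathcal N$, find a rational $z_u\in\mathcal Z$ with $u^\T K^\T z_u\geq\phi(u)-t$. This is done by normalizing the non-zero vectors $G_i^\T Ku$ and rounding them towards zero. For a unit vector $u'$ and $u\in\mathcal N$ with $|u-u'|\leq t$,
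\begin{equation*}
u'^\T K^\T z_u\geq\phi(u')-5\sqrt\ell\,t\geq\Big(1-\frac\delta2\Big)\phi(u')\geq\frac{\phi(u')}{1+\delta}.
\end{equation*}
So $\mathcal Z$ lies in the convex hull of the points $(1+\delta)z_u$. By convexity, $U':=\max_{u\in\mathcal N}|c+(1+\delta)z_u|^2$ has the required property.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:label}}]
Write $a=\underline k(x)$ and $b=\overline k(x)$. Let $w\in\D(\W)$ and $k=\kappa(x,w)$. Lemma \ref{lem:steps} gives $\omega\in\Omega(\W')$ with $g_j(x,\omega)=g_j(x,w)$ for all $j$.

If $k<N(x)$, then $g_k(x,\omega)>0$, so $\alpha_k(x)>0$ and $a\leq k$. If $k=N(x)$, then $a\leq k$ by definition. For every $j<k$, the signal $\omega$ shows that $\beta_j(x)\leq\beta_j^*(x)\leq0$, so $b\geq k$. Hence $a\leq b$ and $\I(x,\W)\subseteq[a,b]$. Applied to $w=\pm\W e_i$, the inequality $a\leq k$ gives the last line of (\ref{eq:witness}).

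If $a<N(x)$, then $\alpha_a(x)>0$. By (\ref{eq:alpha}) there is $\omega^-\in\Omega(\gamma\W)$ with $g_a(x,\omega^-)>-\eta$. If $a=N(x)$, take $\omega^-=0$. In both cases $\kappa_{-\eta}(x,\omega^-)\leq a$.

If $b>1$, then $\beta_{b-1}(x)\leq0$. By (\ref{eq:beta}) there is $\omega^+\in\Omega(\W')$ with $g_j(x,\omega^+)\leq\eta$ for all $j<b$. If $b=1$, take $\omega^+=0$. In both cases $\kappa_\eta(x,\omega^+)\geq b$.

Both signals lie in $\D(\gamma\W)$. This proves $[a,b]\subseteq\I(x,\gamma\W,\eta)$ and the rest of (\ref{eq:witness}).
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:main}}]
There are $\sum_sN_s(N_s+1)/2$ triples. Each pair of triples requires at most $N$ programs (\ref{eq:transition}), whose matrices have order $1+n_x+5Nmn_w$. Lemma \ref{lem:gls} applies to them in the affine space $\tr Z=1$. A state is located by at most $2N$ evaluations from Lemma \ref{lem:compute}. This proves 1).

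Statement 2) follows from Theorem \ref{thm:label} and (\ref{eq:precision}).

For 3), relate $(x,w)$ to $(s,a,b)$ when $x\in\mathcal R_{s,a,b}$. Every state of $\mathcal S$ is related to a triple, and the two outputs are at distance at most $\epsilon(x)$. Let $(x,w)\rightarrow(x',w')$ with $x'\in\mathcal R_{s',a',b'}$, and put $k=\kappa(x,w)\in[a,b]$. Take $\omega$ from Lemma \ref{lem:steps}, and take $\omega^\pm$ and $\tilde\omega^\pm$ from Theorem \ref{thm:label} applied to $x$ and $x'$. The resulting vector $\zeta\neq0$ satisfies $\zeta^\T F_l\zeta\leq0$ for all $l$. The matrix $Z=\zeta\zeta^\T/|\zeta|^2$ shows that $\vartheta\leq\vartheta^*\leq0$. Hence $(s,a,b)\rightarrow(s',a',b')$, as Definition \ref{def:sim} requires.

The argument is the same for both values of $\lambda_0$ in Lemma \ref{lem:compute}.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:optimal}}]
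In all three constructions $B_p=0$, $D_c=0$, $A_p$ is Hurwitz, and $A_c$ is Schur. The controller is driven by a copy of $y$ delayed by at most $N$ samples, so the loops are exponentially stable.

\emph{Statement 1).} Suppose that such an algorithm exists. Fix $\tau\leq1/4$ such that $1/\tau$ is a positive integer and
\begin{equation}\label{eq:tau}
\frac{\gamma+2\tau}{1-3\tau}<\sqrt{\pi/2}.
\end{equation}
Let $T\neq0$ be an integer matrix with $r$ columns, and write $\|T\|$ for $\|T\|_{\infty\to2}$. After multiplying $T$ by $4/\tau$ we have $\|T\|\geq4/\tau$.

We encode $T$ in an impulse response. Put $n:=2r^2/\tau$ and $n_i:=(2i-1)n/(2r)$ for $1\leq i\leq r$. Let $f_i$ be the beta probability density proportional to $t^{n_i-1}(1-t)^{n-n_i-1}$ on the unit interval. It is a polynomial of degree $n-2$ with integer coefficients of polynomial length. Its mean is $(2i-1)/(2r)$ and its variance is at most $1/(4n)$. By Chebyshev's inequality, its mass outside $(i-1)/r\leq t<i/r$ is at most $r^2/n\leq\tau$.

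Let $A_p\in\R^{n\times n}$ have $-\tau$ on the diagonal, ones on the subdiagonal, and zeros elsewhere. Let $E=e_1$. With $f:=(f_1,\ldots,f_r)^\T$, let the $l$-th column of $C_p$ be $Tf^{(l-1)}(0)$. Then $C_pe^{A_pt}E=e^{-\tau t}Tf(t)$, so
\begin{equation*}
z_1(w)=T\zeta(w),\quad\zeta(w):=\int_0^1e^{-\tau t}f(t)\,w(1-t)\,dt.
\end{equation*}
Put $\varrho:=\sup_{w\in\D(1)}|z_1(w)|$. The entries of $\zeta(w)$ have modulus at most one, so $\varrho\leq\|T\|$. Conversely, let $\zeta^*$ attain $\|T\|$, and set $w(1-t)=e^{\tau(t-1)}\zeta_i^*$ for $(i-1)/r\leq t<i/r$. The entries of $e^\tau\zeta(w)-\zeta^*$ have modulus at most $2\tau$. Hence $\varrho\geq e^{-\tau}(1-2\tau)\|T\|$, and
\begin{equation}\label{eq:radius}
1/\tau\leq(1-3\tau)\|T\|\leq\varrho\leq\|T\|.
\end{equation}

Take the scalar controller $A_c=3/5$, $B_c=0$, $C_c=5$, and let $N=2$ and $\W=\eta=1$. The size of this loop is polynomial in the length of $T$. At the state $x=(0,R)$ with $R\geq0$, we have $y_0=0$, $v_0=5R$, and $v_1=3R$. Thus
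\begin{equation*}
g_1(x,w)=|z_1(w)|^2-R^2.
\end{equation*}
Let $a(R)\in\{1,2\}$ be the left end of the interval returned at $x$. By (\ref{eq:loss}), $a(R)=2$ implies $\varrho\leq R$. Likewise, $a(R)=1$ implies $R^2<\gamma^2\varrho^2+1$, and so $R<\gamma\varrho+1$. In particular, $a(0)=1$, and $a(R)=2$ for $R=1+2\sum_{i,j}|T_{ij}|$.

Bisection finds, in polynomially many calls, an integer $R$ with $a(R-1)=1$ and $a(R)=2$. Then $\varrho\leq R<\gamma\varrho+2$, and (\ref{eq:radius}) gives
\begin{equation*}
(1-3\tau)\|T\|\leq R\leq(\gamma+2\tau)\|T\|.
\end{equation*}
By (\ref{eq:tau}) and Lemma \ref{lem:brs}, $\mathrm P=\mathrm{NP}$.

\emph{Statement 2).} Here and in the next part we take $A_p=-I/(4N)$ and $C_p=I$. Whenever $v_0=0$, we have for $1\leq j\leq N$
\begin{equation}\label{eq:simple}
g_j(x,0)=|v_j|^2-\chi_j|y_0|^2,
\end{equation}
where $\chi_j:=e^{-j/(2N)}-2(1-e^{-j/(4N)})^2$. Since $e^{-j/(4N)}\geq3/4$, we have $7/16\leq\chi_j\leq1$.

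Let $n_p=1$ and $E=1$. Let the controller be a shift register of length $N+1$ with $B_c=0$, so that $\xi_c=(v_0,\ldots,v_N)$ can be chosen freely. Given $1\leq a\leq b\leq N$, choose $y_0=R$ and $v_b=2R$. If $a<b$, choose $v_a=\sqrt{\chi_a}R$. Set all other $v_j$ to zero.

By (\ref{eq:simple}), $g_b(x,0)\geq3R^2$, and $g_j(x,0)\leq-7R^2/16$ for $j\notin\{a,b\}$. For any fixed $\gamma$, perturbations in $\D(\gamma\W)$ change each $g_j$ by $O(R)$ as $R\to\infty$. So $\I(x,\gamma\W,\eta)\subseteq[a,b]$ for large $R$.

If $a<b$, then $g_a(x,0)=0$, and $w=0$ gives the time $b$. For the constant signal $w=\W$,
\begin{equation*}
g_a(x,w)+g_a(x,-w)=2|z_a(w)|^2>0,
\end{equation*}
so one of $\pm w$ gives the time $a$. Thus $\I(x,\W)=[a,b]$, and (\ref{eq:loss}) forces $\J(x)=[a,b]$.

\emph{Statement 3).} We reduce from the NP-complete partition problem \cite{garey1979}: given a vector $p$ of $r$ positive integers, decide whether $p^\T\zeta=0$ for some $\zeta\in\{-1,1\}^r$.

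Let $n_p=r$, $E=0$, and $N=r+3$. The controller stores $\hat y(t-1),\ldots,\hat y(t-N)$ and has the scalar output
\begin{equation*}
v(t)=\sum_{j=1}^{N-1}\lambda_jd_j^\T\big(\hat y(t-j)-\hat y(t-j-1)\big).
\end{equation*}
Here $d_j=e_j$ for $j\leq r$, $d_{r+1}=p$, and $d_{r+2}=e_1$. Put $\tau:=1/(12r\sum_ip_i)$ and
\begin{equation*}
t_j:=\frac{\sqrt{r\chi_j}}{(e^{1/4}-1)\lambda_j}.
\end{equation*}
In polynomial time, choose rational $\lambda_j>0$ such that $1<t_j<1+\tau$ for $j\leq r$ and $1/4<t_j<1/2$ for $j>r$. We claim that the time $N$ can be followed by the time $N-1$ if and only if the partition problem is solvable.

Suppose an inter-event interval of length $N$ starts with the plant state $\zeta$. At its end, all stored values equal $\zeta$. So the next interval has $y_0=e^{-1/4}\zeta$, $v_0=0$, and $v_j=\lambda_jd_j^\T(y_0-\zeta)$ for $1\leq j<N$. If $\zeta=0$, its length is $N$. Otherwise we may scale to $|\zeta|^2=r$, and (\ref{eq:simple}) shows that $g_j>0$ if and only if $|d_j^\T\zeta|>t_j$. The length is therefore $N-1=r+2$ exactly when
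\begin{equation}\label{eq:partition}
|\zeta_j|\leq t_j\ \ (j\leq r),\quad|p^\T\zeta|\leq t_{r+1},\quad|\zeta_1|>t_{r+2}.
\end{equation}

If (\ref{eq:partition}) holds, then $\zeta_j^2\geq r-(r-1)(1+\tau)^2\geq1-3r\tau$. So each $\zeta_j$ is within $3r\tau$ of its sign. The integer $p^\T\operatorname{sign}(\zeta)$ has modulus at most $1/2+1/4$, and hence is zero.

Conversely, a solution $\zeta$ of the partition problem satisfies (\ref{eq:partition}). Start with the plant state and all stored values equal to $\zeta$. Then $v=0$ throughout the first interval, which has length $N$ by (\ref{eq:simple}). The second interval has length $N-1$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{bental2009}
A.~Ben-Tal, L.~El~Ghaoui, and A.~Nemirovski.
\newblock {\em Robust Optimization}.
\newblock Princeton University Press, 2009.

\bibitem{briet2017}
J.~Bri\"et, O.~Regev, and R.~Saket.
\newblock Tight hardness of the non-commutative Grothendieck problem.
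\newblock {\em Theory of Computing}, 13, 2017. Numbering as in arXiv:1412.4413.

\bibitem{chen2026}
T.~Chen, H.~Wang, and W.~Hu.
\newblock Traffic characterization of event-triggered control systems: A geometric-algebraic perspective.
\newblock arXiv:2606.00492, 2026.

\bibitem{delimpaltadakis2023}
G.~Delimpaltadakis and M.~Mazo~Jr.
\newblock Abstracting the traffic of nonlinear event-triggered control systems.
\newblock {\em IEEE Transactions on Automatic Control}, 68(6):3744--3751, 2023.

\bibitem{fu2019}
A.~Fu and M.~Mazo~Jr.
\newblock Traffic models of periodic event-triggered control systems.
\newblock {\em IEEE Transactions on Automatic Control}, 64(8):3453--3460, 2019. Numbering as in arXiv:1711.03599.

\bibitem{garey1979}
M.~R. Garey and D.~S. Johnson.
\newblock {\em Computers and Intractability}.
\newblock Freeman, 1979.

\bibitem{gleizer2020scalable}
G.~de~A. Gleizer and M.~Mazo~Jr.
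\newblock Scalable traffic models for scheduling of linear periodic event-triggered controllers.
\newblock In {\em IFAC World Congress}, pages 2726--2732, 2020. arXiv:2003.07642.

\bibitem{gleizer2020self}
G.~de~A. Gleizer and M.~Mazo~Jr.
\newblock Self-triggered output-feedback control of LTI systems subject to disturbances and noise.
\newblock {\em Automatica}, 120, 2020. arXiv:2007.02703.

\bibitem{gleizer2023}
G.~de~A. Gleizer and M.~Mazo~Jr.
\newblock Computing the average inter-sample time of event-triggered control using quantitative automata.
\newblock {\em Nonlinear Analysis: Hybrid Systems}, 47, 2023. arXiv:2109.14391.

\bibitem{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\newblock {\em Geometric Algorithms and Combinatorial Optimization}.
\newblock Springer, 1988.

\bibitem{heemels2013}
W.~P. M.~H. Heemels, M.~C.~F. Donkers, and A.~R. Teel.
\newblock Periodic event-triggered control for linear systems.
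\newblock {\em IEEE Transactions on Automatic Control}, 58(4):847--861, 2013.

\bibitem{kolarijani2018}
A.~S. Kolarijani and M.~Mazo~Jr.
\newblock Formal traffic characterization of LTI event-triggered control systems.
\newblock {\em IEEE Transactions on Control of Network Systems}, 5(1):274--283, 2018.

\bibitem{kolarijani2016}
A.~S. Kolarijani, M.~Mazo~Jr., and T.~Keviczky.
\newblock Technical report: Timing abstraction of perturbed LTI systems with $\mathcal L_2$-based event-triggering mechanism.
\newblock arXiv:1609.03476, 2016.

\bibitem{kulmburg2024}
A.~Kulmburg, L.~Sch\"afer, and M.~Althoff.
\newblock Approximability of the containment problem for zonotopes and ellipsotopes.
\newblock arXiv:2404.11185, 2024.

\bibitem{liu2018}
J.~Liu.
\newblock Robust abstractions for control synthesis: Robustness equals realizability for linear-time properties.
\newblock arXiv:1803.01387, 2018.

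\bibitem{nesterov1998}
Yu.~Nesterov.
\newblock Semidefinite relaxation and nonconvex quadratic optimization.
\newblock {\em Optimization Methods and Software}, 9:141--160, 1998.

\bibitem{tabuada2007}
P.~Tabuada.
\newblock Event-triggered real-time scheduling of stabilizing control tasks.
\newblock {\em IEEE Transactions on Automatic Control}, 52(9):1680--1685, 2007.

\bibitem{tabuada2009}
P.~Tabuada.
\newblock {\em Verification and Control of Hybrid Systems: A Symbolic Approach}.
\newblock Springer, 2009.

\end{thebibliography}

\end{document}
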